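# The Logarithmic Limit of Convolutional Equivariance in Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** CNNs commute with image translations, whereas a rotating camera transforms the image by homographies. Two remedies are to warp the image and to augment the training data. We determine how much they can achieve. The equivariance error is measured in the worst case over images, relative to the output range, in a region where the receptive field does not meet the image border.

For every $C^1$ warp, and receptive fields of radius $N\to\infty$ pixels and vanishing angular size, the least error of any CNN is $(\lambda+o(1))/(2\log N)$. Here $\lambda>0$ is an explicit exponent of the warp and the region. For pinhole and pitch-yaw images on a centred circular region, the angular size need not vanish, and testing pitch and yaw suffices. On such a region the pinhole exponent is more than six times the pitch-yaw exponent, and no $C^1$ warp improves the latter by more than a factor $4/3$. Finally, a lower bound $c/\log N$ holds uniformly over warps with bounded bi-Lipschitz constant, if the receptive field is at most half as wide as the tested square.

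## 1 Introduction

A convolutional network applies one function to every window of its input. Suppose that it is used to label the pixels of a road sign. When the camera turns, the sign moves from the centre of the image to the periphery, and we would like the labels to follow. But the sign is also stretched on the way. The network is shown a different window, and is not told where that window came from.

Brynte, Bökman, Flinth and Kahl [3] showed that, when depth is unknown, camera rotations are the only rigid motions that act on images. They proposed two ways of making a CNN respect this action. One is to resample the image in *pitch-yaw* (PY) coordinates, that is, by the azimuthal equidistant projection. The other is to train with rotational homographies. They left other resampling strategies open.

This raises a basic question. *If the warp, the architecture and the training may all be chosen freely, how equivariant can a CNN become?*

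One might hope that the error is a discretization effect, of order $1/N$ for a receptive field of radius $N$ pixels. We show that, away from the image border, the best worst-case error is of order $1/\log N$, and we find the constant.

### 1.1 Related work

Warped convolutions [10] turn certain commutative two-parameter groups into translations. Map projections for spherical images are compared in [7]. Spherical CNNs [4] and position-dependent sampling [5] instead change the convolution itself. The analysis in [3] compares how a PY translation and a rotation move individual points. Our bounds concern the outputs of all networks.

The closest impossibility results that we know concern exact equivariance. Sergeant-Perthuis et al. [17] prove that Lipschitz operators on scalar $L^p$ spaces which commute with all diffeomorphisms are pointwise. Jansson et al. [12] show that spatially transforming CNN feature maps cannot in general undo an affine transformation of the input. Shrinking a region by repeated transformations is a theme in this literature, notably in [17]. Here we have only the transformations that camera rotations supply, and we count how many are needed.

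Milnor [14] proved that the azimuthal equidistant projection has the least bi-Lipschitz distortion on a spherical cap. Petrunin [15] recently solved Milnor's problem on convex regions of given area. Our exponent is a relative of this distortion, but we do not use these results.

We use the joint spectral radius [2,16], invariant cones from hyperbolic dynamics, and quantitative differentiation [6]. The drift argument in Section 5 follows ideas from random matrix products [8,9].

### 1.2 Contributions

Theorem 1 gives the optimal error $(\lambda+o(1))/(2\log N)$ for every $C^1$ warp, when the receptive field is small in angle. The lower bound holds for arbitrary functions of the receptive field, so it covers every depth, width and training method. One convolution followed by one activation attains it.

Theorem 2 treats the two representations of [3] on a circular region. It allows any receptive field that keeps a fixed distance from the border. To match a PY network of radius $N$, a pinhole network needs radius $N^{\kappa+o(1)}$, where $\kappa>6$. For both representations, using context at a fixed angular distance forces an error that does not vanish with the resolution (Proposition 2).

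Theorem 3 extends the lower bound, without the sharp constant, to warps of bounded bi-Lipschitz constant. These may be non-smooth, and may be chosen anew for each resolution.

**Limitations.** The error is a worst case over images, so a network may do better on a particular data distribution. The results are asymptotic, and pixels are modelled as area averages. We treat outputs that should move with the image without changing value, such as labels, distances or scene coordinates. We exclude networks that know their position, for instance through padding [11,13]; Remark 2 shows that position information changes the answer. We determine the best warp only up to a factor $4/3$ in the exponent.

## 2 Equivariance error and transitions

An *image* is a Borel function $f$ from the sphere $\mathbb S^2$ of viewing directions to a colour cube $[0,1]^{n_c}$. A camera rotation $R\in \mathrm{SO}(3)$ changes it to $f\circ R^{-1}$. We write $d$ for spherical distance and $e_2$ for the optical axis.

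A *warp* is a homeomorphism $\phi$ from a field of view $U\subseteq\mathbb S^2$ onto a subset of $\mathbb R^2$. Its inverse is always denoted by $\psi$. In a $C^1$ warp, $U$ is open and $\phi$ is a $C^1$ diffeomorphism.

The *pixels* are the squares of side $h$ centred on $h\mathbb Z^2$, and $[x]$ is the centre of the pixel containing $x$. The receptive field is the window
$$W=\big[-(N+\tfrac12)h,\,(N+\tfrac12)h\big]^2 .$$
A *patch* is a Borel function from $W$ to the colour cube. The uniformly grey patch is denoted by $\frac12$. We write $B_\rho$ for the open disc of radius $\rho$ about the origin.

**Definition 1.** A *network* is any map $F$ from patches to a metric space that depends only on the averages of the patch over the $(2N+1)^2$ pixels of $W$. Its output on the image $f$ in direction $p$ is
$$\Psi f(p)=F\big(z\mapsto f(\psi([\phi(p)]+z))\big).$$

We only use directions with $[\phi(p)]+W\subseteq\phi(U)$. At such directions, every stride-one CNN with receptive field $W$ has this form. No continuity of $F$ is assumed.

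**Definition 2.** Let $\mathcal S$ be a set of *tests* $(p,R)$. The *equivariance error* is
$$\varepsilon(F)=\sup_f\ \sup_{(p,R)\in\mathcal S}\operatorname{dist}\big(\Psi(f\circ R^{-1})(Rp),\,\Psi f(p)\big).$$
We let $\varepsilon^*$ be the infimum of $\varepsilon(F)$ over networks whose range has diameter $1$.

Adding the reversed tests $(Rp,R^{-1})$ does not change the error, so we always include them. The main example is
$$\mathcal S(\Omega)=\{(p,R): p\in\Omega,\ Rp\in\Omega\}.$$

For a test $(p,R)$, put $x=\phi(p)$ and $y=\phi(Rp)$. Its *transition* is the injective, partially defined map
$$T(z)=\phi\big(R\,\psi([x]+z)\big)-[y]. \tag{1}$$
The reversed test has transition $T^{-1}$.

Call two patches $u,u'$ *compatible* under $T$ if $u'(Tz)=u(z)$ whenever $z$ and $Tz$ both lie in $W$. The two patches compared in Definition 2 are compatible. Conversely, every compatible pair comes from an image. Indeed, $u$ prescribes $f$ on $\psi([x]+W)$, $u'$ prescribes it on $R^{-1}\psi([y]+W)$, and they agree on the overlap. Thus
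$$\varepsilon(F)=\sup\{\operatorname{dist}(F(u),F(u')): u,u'\text{ compatible under some transition}\}. \tag{2}$$

Since $F$ does not know where a patch came from, transitions can be chained in any order. All our lower bounds rest on this.

**Lemma 1.** *Let $T_1,\dots,T_n$ be transitions and $V\subseteq W$ a Borel set. Let $E$ be the set of $z\in W$ such that $T_1z,\ T_2T_1z,\ \dots,\ T_n\cdots T_1z$ all lie in $W$, with the last in $V$. Suppose that $E$ covers at most half of each pixel. Then every patch $v$ agrees on $V$ with a patch $\tilde v$ such that*
$$\operatorname{dist}\big(F(\tilde v),F(\tfrac12)\big)\le n\,\varepsilon(F).$$
*In particular, if $V=W$, then $\varepsilon^*\ge 1/(2n)$.*

*Proof.* Define $u_0=v\circ T_n\cdots T_1$ on $E$. On the rest of each pixel, give $u_0$ the constant colour that makes the pixel average grey. This colour lies in the cube, because at least half of the pixel is free. Hence $F(u_0)=F(\frac12)$.

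An *orbit* is a maximal sequence $z_a,\dots,z_b$ in $W$ with $0\le a\le b\le n$ and $z_t=T_tz_{t-1}$. By injectivity, each pair $(t,z)$ lies on exactly one orbit. Give an orbit the colour

- $v(z_n)$, if $b=n$ and $z_n\in V$;
- $u_0(z_0)$, if $a=0$;
- grey, if neither rule applies.

The first two rules agree when both apply. Let $u_t(z)$ be the colour of the orbit through $(t,z)$. Then $u_{t-1}$ and $u_t$ are compatible under $T_t$, and $\tilde v=u_n$ agrees with $v$ on $V$. Apply (2) and the triangle inequality. ∎

*Remark 1.* The patches $u_t$ do not depend on $F$. So when $V=W$, any two patches $v,v'$ determine a fixed list of $2n$ test cases on which every network has *mean* error at least $\operatorname{dist}(F(v),F(v'))/(2n)$. Training on this list cannot avoid the bound.

## 3 The logarithmic law

For a $C^1$ warp, each test has a linear part
$$A(p,R)=D\phi(Rp)\,R\,D\phi(p)^{-1}\in \mathrm{GL}(2,\mathbb R).$$

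**Definition 3.** For a compact set $\mathcal S$ of tests, the *exponent* of the warp is
$$\lambda=\lim_{m\to\infty}\frac1m\log\max\|A_m\cdots A_1\|,$$
where the $A_i$ range over the linear parts of the tests.

Thus $e^\lambda$ is a joint spectral radius. We have $\lambda\ge0$, since inverses are included. We need two standard facts.

- (Rota–Strang [16].) For each $\Lambda>e^\lambda$, there is a norm on $\mathbb R^2$ in which all linear parts have operator norm less than $\Lambda$.
- (Berger–Wang [2].) For each $\lambda'<\lambda$, there is an $m$ and a product of $m$ linear parts whose spectral radius exceeds $e^{m\lambda'}$.

**Theorem 1.** *Let $\phi$ be a $C^1$ warp, and let $\mathcal S$ be a non-empty compact set of tests with $p,Rp\in U$. As $N\to\infty$ and $Nh\to0$,*
$$\varepsilon^*=\frac{\lambda+o(1)}{2\log N}.$$
*The upper bound is attained by one convolution followed by one continuous activation function.*

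The following lemma provides the thin sets required by Lemma 1.

**Lemma 2.** *Let $A$ be a real $2\times2$ matrix whose spectral radius exceeds $\mu>1$. There are $\omega,C>0$ with the following property. If $G$ is $C^1$ on a convex set $B$ and $\|DG-A\|\le\omega$ there, then the set*
$$\{z: z,Gz,\dots,G^kz\in B\}$$
*covers at most a fraction $C\mu^{-k}\operatorname{diam}(B)/h$ of each pixel.*

*Proof.* There are a norm and a symmetric cone such that every matrix near $A$ preserves the cone and expands its vectors by at least $\mu$. If both eigenvalues exceed $\mu$ in modulus, take the whole plane and a norm with $\|A^{-1}\|<1/\mu$. Otherwise the eigenvalues are real with different moduli. Then take the maximum norm in an eigenbasis, and the cone where the dominant coordinate is largest in modulus.

For $z,z'\in B$ we have $Gz-Gz'=\bar A(z-z')$, where $\bar A$ is an average of $DG$ and hence close to $A$. So a difference vector in the cone stays in the cone and grows by $\mu$ at each step. Fix a direction in the cone. The set meets each line in that direction in a set of diameter $O(\mu^{-k}\operatorname{diam}B)$, and Fubini's theorem gives the claim. ∎

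*Proof of Theorem 1.* **Lower bound.** We may assume $\lambda>0$. Fix $0<\lambda'<\lambda$, and choose $m$ tests whose linear parts have a product $A$ of spectral radius greater than $\mu=e^{m\lambda'}$.

Let $G$ be the composition of their transitions. Since $Nh\to0$, the map $G$ is eventually defined on $W$, and $DG\to A$ uniformly there. By Lemma 2 with $B=W$, the hypothesis of Lemma 1 holds with $V=W$ once these $m$ transitions are repeated
$$k=\frac{\log N}{m\lambda'}+O(1)$$
times. Hence $\varepsilon^*\ge1/(2mk)$, and $\liminf\varepsilon^*\log N\ge\lambda'/2$. Now let $\lambda'\uparrow\lambda$.

**Upper bound.** Fix $\Lambda>e^\lambda$, a corresponding norm $\|\cdot\|$, and $\gamma>2$. By compactness, all transitions are eventually defined on $W$, with $\|DT\|\le\Lambda$ there and $T(0)=O(h)$. Apply this to $T^{-1}$. It gives a constant $C>0$ such that
$$\|[z]\|\le\Lambda\|[Tz]\|+Ch\qquad\text{whenever } z,Tz\in W.$$
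Put $M=C/(\Lambda-1)$. Define a kernel on $W$, constant on pixels, by
$$k(z)\propto\big(M+\|[z]\|/h\big)^{-\gamma},\qquad \int_Wk=1.$$
The choice of $M$ gives $k(Tz)\le\Lambda^\gamma k(z)$. We also have $|\det DT|\le\Lambda^2$. Points of $W\setminus T(W)$ have norm at least a constant times $Nh$. Their total weight is therefore at most $\tau=C'N^{2-\gamma}$, with $C'$ independent of $N$ and $h$.

Let $s=\int k\,u$, using one colour channel. For compatible patches with values $s,s'$, a change of variables gives $s'\le\Lambda^{\gamma+2}s+\tau$. With $K=2\Lambda^{\gamma+2}$, it follows that
$$\max(s',\tau)\le K\max(s,\tau). \tag{3}$$
The same holds with $s,s'$ exchanged, and for $1-s,1-s'$.

Put $\sigma=1/(2K)$, which exceeds $\tau$ for large $N$. Define
$$F(u)=g(s)-g(1-s),\qquad g(s)=\log\min\{\max(s,\tau),\sigma\}.$$
By (3), each of the two terms changes by at most $\log K$ between compatible patches.

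Moreover, only one of the terms can change. If $g(s)\ne g(s')$, then one of $s,s'$ is below $\sigma$. By (3) both are then at most $\frac12$, so $g(1-s)=g(1-s')$. Thus $\varepsilon(F)\le\log K$.

The range of $F$ has diameter $2\log(\sigma/\tau)=2(\gamma-2)\log N+O(1)$. After rescaling $F$, we obtain
$$\limsup\varepsilon^*\log N\le\frac{(\gamma+2)\log\Lambda+\log2}{2(\gamma-2)}.$$
Let $\gamma\to\infty$, and then $\Lambda\downarrow e^\lambda$. ∎

*Remark 2.* Weight sharing is the obstruction. For a $C^2$ warp, a single layer with position-dependent weights has error $O(1/N)$. To see this, note that the mean of $f$ over a spherical cap about $p$ is exactly equivariant. Take the radius to be a small constant times $Nh$, centre the cap at $\psi([\phi(p)])$, and weight the pixels inside it by their spherical areas. The shift of the centre and the boundary pixels affect a fraction $O(1/N)$ of the area. The Jacobian varies by $O(h)=O(1/N)$ within a pixel.

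### 3.1 The exponent of a warp

When all rotations are tested, the exponent is explicit and cannot vanish.

**Proposition 1.** *Let $\phi$ be a $C^1$ warp, $\Omega\subset U$ compact, and $\mathcal S=\mathcal S(\Omega)$. Then*
$$\lambda=\max_{x,y\in\phi(\Omega)}\ \max_{\zeta\ne0}\ \log\frac{|D\psi(x)\zeta|}{|D\psi(y)\zeta|}. \tag{4}$$
*If $\Omega$ contains a closed cap of radius $\theta$, then $\lambda\ge\log\sec(\theta/2)>0$.*

*Proof.* Call the right side of (4) $\Delta$, and set $\|\zeta\|=\max_x|D\psi(x)\zeta|$. A linear part $A=D\psi(y)^{-1}R\,D\psi(x)$ satisfies
$$\|A\zeta\|\le e^\Delta|D\psi(y)A\zeta|=e^\Delta|D\psi(x)\zeta|\le e^\Delta\|\zeta\|.$$
So $\lambda\le\Delta$.

Conversely, take $x,y,\zeta$ attaining the maximum. Some rotation sends $\psi(x)$ to $\psi(y)$ and the direction of $D\psi(x)\zeta$ to that of $D\psi(y)\zeta$. Its linear part has the eigenvalue $e^\Delta$. This proves (4).

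For the last claim we may take $\Omega$ to be the cap. Let $J$ be the Jacobian of $\psi$. Fix $y\in\phi(\Omega)$, and give the plane the Euclidean norm $|D\psi(y)\zeta|$. In this norm, $\phi(\Omega)$ has area $J(y)\,|\phi(\Omega)|$, and by (4) its perimeter is at most $2\pi e^\lambda\sin\theta$. The isoperimetric inequality gives
$$J(y)\,|\phi(\Omega)|\le\pi e^{2\lambda}\sin^2\theta .$$
The average of the left side over $y$ is the area $4\pi\sin^2(\theta/2)$ of the cap. Hence $e^\lambda\cos(\theta/2)\ge1$. ∎

## 4 Pinhole and pitch-yaw images

Let $U$ be an open subset of the open hemisphere about $e_2$. Let $\Omega\subset U$ be the closed cap of radius $\theta\in(0,\pi/2)$ about $e_2$.

Both warps in this section preserve the azimuth. A direction at angle $\vartheta$ from $e_2$ is placed at radius $\tan\vartheta$ by the *pinhole warp*, and at radius $\vartheta$ by the *PY warp*. Their radial and tangential scale factors are $(\sec^2\vartheta,\sec\vartheta)$ and $(1,\vartheta/\sin\vartheta)$. By (4),
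$$\lambda_{\rm pin}=2\log\sec\theta,\qquad \lambda_{\rm PY}=\log\frac{\theta}{\sin\theta}.$$

Euler's product gives $\lambda_{\rm PY}=\sum_{j\ge1}\log\sec(\theta/2^j)$. Also $\log\sec(t/2)<\frac14\log\sec t$ for $0<t<\pi/2$, since $\log\sec t$ is a power series in $t^2$ with positive coefficients. Therefore
$$\lambda_{\rm pin}>6\lambda_{\rm PY},\qquad \lambda_{\rm PY}<\tfrac43\log\sec(\theta/2).$$
By Proposition 1, the PY exponent is thus within a factor $4/3$ of the best $C^1$ warp.

| $\theta$ | Pinhole | PY | Lower bound for all $C^1$ warps |
|---|---|---|---|
| 20° | 0.124 | 0.020 | 0.015 |
| 35° | 0.399 | 0.063 | 0.047 |
| 60° | 1.386 | 0.190 | 0.144 |

*Table 1. Exponents on a cap of radius $\theta$.*

For these two warps we can allow large receptive fields. We can also dispense with roll, which is often an unwanted symmetry [3]. A *pitch-yaw* is a rotation about an axis perpendicular to $e_2$.

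**Theorem 2.** *Let $\phi$ be the pinhole or the PY warp. Let $\overline W$ be any closed square centred at $0$ with $\phi(\Omega)+\overline W\subset\phi(U)$. Suppose that $\mathcal S\subseteq\mathcal S(\Omega)$ contains the tests $(e_2,R)$ for all pitch-yaws $R$ of angle $\theta$. As $N\to\infty$ with $W\subseteq\overline W$,*
$$\varepsilon^*_{\rm pin}\sim\frac{\log\sec\theta}{\log N},\qquad \varepsilon^*_{\rm PY}\sim\frac{\log(\theta/\sin\theta)}{2\log N}.$$

We first show that the outer part of the window has little influence.

**Proposition 2.** *In the setting of Theorem 2, for each $\rho>0$ there is a constant $C_\rho$ such that, for all small $h$ and all $W\subseteq\overline W$, patches $u,v$ that agree on $W\cap B_\rho$ satisfy*
$$\operatorname{dist}(F(u),F(v))\le C_\rho\,\varepsilon(F).$$

A network that separates two such patches by a unit margin therefore has error at least $1/C_\rho$, however fine the resolution.

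*Proof.* Let $T^0(z)=\phi(R\psi(z))-\phi(Re_2)$ be a pitch-yaw transition without rounding. Given $z\neq0$, choose the axis of $R$ parallel to $z$. We claim that $|T^0z|>|z|$ whenever $T^0z$ is defined.

For the pinhole warp, $T^0z=z\sec\theta$. For the PY warp, $\psi$ is the exponential map. It is 1-Lipschitz, and it strictly shortens segments that do not lie on a line through the origin. Hence, for every $R$,
$$|T^0z|\ge d(R\psi(z),Re_2)=|z|. \tag{5}$$
For our choice of axis the inequality is strict. Indeed, $\phi(Re_2)\neq0$ is perpendicular to the axis, whereas $\phi(R\psi(z))$ is not.

It follows that each $z\in\overline W\setminus\{0\}$ is carried out of $\overline W$ by some finite sequence of the maps $T^0$, where becoming undefined counts as leaving. Otherwise, the closure of the set of points reachable from $z$ would be compact and invariant. A point of maximal norm in it would contradict the claim.

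The relation $\psi([y]+z')=R\psi(z)$, with $z,z'\in\overline W$, is preserved under limits as $h\to0$. So for small $h$, the corresponding true transitions, say $m$ of them, carry a fixed neighbourhood $O_z$ of $z$ out of $\overline W$.

Suppose that two patches differ only in $O_z$. Transport both by these transitions, filling uncovered points with grey. The resulting patches are equal. By (2), the original outputs differ by at most $2m\,\varepsilon(F)$.

Finally, cover the compact set $\overline W\setminus B_\rho$ by finitely many sets $O_z$, and change $u$ into $v$ on one of them at a time. ∎

*Proof of Theorem 2.* For the upper bound, apply Theorem 1 to $\mathcal S(\Omega)$ with the smaller radius $N'=\lfloor N/\log N\rfloor$. Then $N'h\to0$ and $\log N'\sim\log N$.

For the lower bound, fix one test $(e_2,R)$ with a pitch-yaw of angle $\theta$, and let $T$ be its transition. In a suitable orthonormal basis, its linear part is
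$$\operatorname{diag}(\sec^2\theta,\sec\theta)\qquad\text{or}\qquad\operatorname{diag}(1,\theta/\sin\theta).$$
In both cases the spectral radius is $e^\lambda$, with $\lambda=\lambda_{\rm pin}$ or $\lambda_{\rm PY}$ respectively.

Fix $0<\lambda'<\lambda$. For small $\rho$ and $h$, Lemma 2 applies to $T$ on $W\cap B_{2\rho}$ with $\mu=e^{\lambda'}$. We also have $|T^{-1}z|\le|z|+O(h)$ on $B_{2\rho}$. For the pinhole warp this follows from the linear part, and for the PY warp from (5).

Take $n=\log N/\lambda'+O(1)$ copies of $T$, and $V=W\cap B_\rho$. Since $nh\to0$, an orbit that ends in $V$ lies entirely in $W\cap B_{2\rho}$. Lemma 2 therefore gives the hypothesis of Lemma 1. Together with Proposition 2, this yields
$$\operatorname{dist}\big(F(v),F(\tfrac12)\big)\le(n+C_\rho)\,\varepsilon(F)$$
for every patch $v$. Hence $\liminf\varepsilon^*\log N\ge\lambda'/2$, and we let $\lambda'\uparrow\lambda$. ∎

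## 5 Rough and resolution-dependent warps

So far the warp was fixed before the resolution was increased. A learned warp could have structure at every scale down to a pixel, and then no single linearization describes it. Such warps do not escape the lower bound, as long as their distortion is bounded. Put $Q=[-1,1]^2$.

**Theorem 3.** *For each $L\ge1$ there are $c>0$ and $N_0$ with the following property. Let $\psi:2Q\to\mathbb S^2$ be any $L$-bi-Lipschitz map into an open hemisphere, and let $\mathcal S=\mathcal S(\psi(Q))$. If $N\ge N_0$ and $W\subseteq\frac12Q$, then*
$$\varepsilon^*\ge\frac{c}{\log N}.$$

We will choose transitions at random, and show that they drive points out of the window. Constants in this section may depend on $L$, but not on $\psi$, $h$ or $N$.

For $0<r<\pi$, consider the following experiment. Draw $y$ uniformly from $Q$, and $q$ uniformly from the circle of radius $r$ about $\psi(y)$. Independently, draw $x\in Q$ so that $\psi(x)$ is uniform in $\psi(Q)$. Set
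$$X_r=\frac{r}{d(\psi(x),\psi(x+z))}\quad\text{if } q=\psi(y+z)\text{ with }z\in Q,$$
and $X_r=0$ otherwise. Note that $0\le X_r\le L^2$.

**Lemma 3.**

1. *There is $a>0$ such that $\mathbb P(X_r\le1-a)\ge a$ for all $r$.*
2. *For each $\eta>0$ there is $K=K(L,\eta)$ such that $\mathbb E X_r^2\le1+\eta$, unless $r$ lies in one of at most $K$ intervals $(2^{-k-1},2^{-k}]$.*

The proof is in Appendix A. The first part expresses the curvature of the sphere. The second holds because the experiment preserves area on average.

*Proof of Theorem 3.* Take $\eta=a^3/2$. Since $2X=1+X^2-(1-X)^2$, Lemma 3 gives
$$\mathbb E X_r\le1-a^3/4 \tag{6}$$
outside the exceptional intervals.

**Step 1: random transitions.** Put $x_0=0$. Draw independent pairs $(y_t,x_t)$, $t\ge1$, each of one of two equally likely types:

- a *jump*, distributed as $(y,x)$ in the experiment above;
- a *nudge*, with $y_t=0$ and $x_t=(h/4,0)$.

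Let $R_t$ be a uniformly random rotation taking $\psi(x_{t-1})$ to $\psi(y_t)$. Let $T_t$ be the transition of the test $(\psi(x_{t-1}),R_t)$.

Fix $z_0\in W$, and follow $z_t=T_tz_{t-1}$ until it leaves $W$. While it survives, put
$$r_t=d\big(\psi(x_t),\psi([x_t]+z_t)\big),\qquad w_t=\frac{h}{r_t+h}.$$
Afterwards put $w_t=0$. Given the past and $(y_t,x_t)$, the point $R_t\psi([x_{t-1}]+z_{t-1})$ is uniform on the circle of radius $r_{t-1}$ about $\psi(y_t)$. So $w_t$ is a Markov chain.

**Step 2: one-step estimates.** Consider a step from $(r,w)$ to $(r',w')$.

For a jump, we have $[y]+W\subseteq y+Q$. So survival implies $X_r>0$ and $|r'-r/X_r|\le2Lh$. (If $r=0$, then simply $r'\le2Lh$.) For a nudge, $[x]=[y]=0$, so survival implies $|r'-r|\le Lh$.

Thus, when $r\ge Mh$ and $M$ is large, the ratio $w'/w$ is at most $X_r(1+O(1/M))$ for a jump. It is at most $1+O(1/M)$ for a nudge. Fix $M$ so large that these errors are small compared with $a^3$.

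When $r<Mh$, we use the nudge. It moves the base point by a distance $\ell\in[h/(4L),Lh/4]$. With probability $1/3$, the tracked point lies within 60° of the opposite direction. In the plane this would give $r'\ge r+\ell/2$. On the sphere it gives $r'\ge r+\ell/4$ once $h$ is small, which is ensured by $N\ge N_0$.

Combining these estimates with Lemma 3 and (6), we find $C$, $K_1$ and $0<c_1\le\frac12$ such that, for $w>0$:

- (a) $w'\le Cw$ always;
- (b) $\mathbb P\big(w'\le(1-c_1)w\big)\ge c_1$;
- (c) $\mathbb E w'\le(1-c_1)w$, unless $w$ lies in one of at most $K_1$ intervals $[b_i,2b_i]$.

**Step 3: exponential escape.** Let $\mathcal B=\bigcup_i[b_i/2,2b_i]$. For a large constant $\nu$, define $\Phi$ by
$$\Phi(0)=0,\qquad \Phi'(w)=\exp\Big(-\nu\int_0^w\mathbf 1_{\mathcal B}(t)\,\frac{dt}{t}\Big).$$
Then $\Phi$ is concave, and $4^{-\nu K_1}\le\Phi'\le1$. Outside the intervals $[b_i,2b_i]$, concavity and (c) give
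$$\mathbb E\Phi(w')\le\Phi(w)-c_1w\Phi'(w). \tag{7}$$

Now let $w\in[b_i,2b_i]$. By (a), $\Phi$ can increase by at most $Cw\Phi'(w)$. On the event in (b), it decreases by at least
$$\int_{(1-c_1)w}^{w}\Phi'(w)\Big(\frac wt\Big)^\nu dt\ \ge\ \frac{c_1}{2}\Big(1-\frac{c_1}2\Big)^{-\nu}w\Phi'(w).$$
So (7) holds here too, once $\nu$ is large.

Since $w\Phi'(w)$, $\Phi(w)$ and $w$ are comparable, (7) implies $\mathbb E w_n=O(e^{-c_2n})$ for some $c_2>0$. A surviving point has $r_n=O(Nh)$, so $w_n$ is at least a constant times $1/N$. Each starting point therefore survives $n$ steps with probability $O(Ne^{-c_2n})$.

By Fubini's theorem, the set of surviving starting points has expected area $O(N^3h^2e^{-c_2n})$. This is at most $h^2/2$ for some $n=O(\log N)$. Some realization of the transitions then satisfies Lemma 1 with $V=W$, and $\varepsilon^*\ge1/(2n)$. ∎

## 6 Conclusions

Away from the image border, warping and augmentation share a limit. In the settings of Theorems 1 and 2, a CNN needs a receptive field of radius $\exp((\lambda+o(1))/(2\varepsilon))$ pixels to reach worst-case error $\varepsilon$. Depth and training cannot lower the exponent, but the warp can. On a circular region, pitch-yaw coordinates lower it by a factor greater than six, and come within $4/3$ of the best $C^1$ warp. Position-dependent weights remove the exponential cost for smooth warps.

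## Appendix A. Proofs

### A.1 Lemma 3, part 1

Suppose that the claim fails. Then there are maps $\psi_n$ and radii $r_n$ with $\mathbb E(1-X_{r_n})_+\to0$. The densities of $x$ and $y$ are bounded above and below in terms of $L$. Pass to a subsequence such that $r_n\to r$ and $\psi_n\to\psi$ uniformly.

The limit $\psi$ is $L$-bi-Lipschitz and takes values in a closed hemisphere. By invariance of domain, $\psi(Q)$ lies in the open hemisphere.

**Case 1: $r>0$.** Let $x,y\in Q$. Every point at distance $r$ from $\psi(y)$ has the form $\psi(y+z)$, where
$$z\in Q\quad\text{and}\quad d(\psi(x),\psi(x+z))\le r. \tag{8}$$
Indeed, a violation would persist for nearby choices and large $n$, and would keep $\mathbb E(1-X_{r_n})_+$ away from zero.

These circles lie in the hemisphere, so $r\le\pi/2$. For each $y$, the vectors $z$ in (8) form a Jordan curve $\Gamma_y\subset Q$. The closed region it bounds is
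$$D_y=\{z\in Q:d(\psi(y),\psi(y+z))\le r\},$$
because the other side of the spherical circle is not contained in the hemisphere. By (8), $\Gamma_y\subset D_x$, and so $D_y\subseteq D_x$. By symmetry, all the curves equal a single curve $\Gamma$. Thus, for $x\in Q$ and $x'\in2Q$,
$$d(\psi(x),\psi(x'))=r\iff x'-x\in\Gamma .$$
In particular, $\Gamma=-\Gamma$ and $0\notin\Gamma$.

We now use a rigid configuration, in the spirit of [1]. Choose $\alpha\in\Gamma$ of maximal length. There are two points $\beta\in\Gamma$ with $d(\psi(\alpha),\psi(\beta))=r$. Take one with $\beta\ne\alpha/2$. Then $\beta-\alpha\in\Gamma$, and maximality excludes $\beta=2\alpha$ and $\beta=-\alpha$. Hence
$$\alpha,\quad \beta,\quad \beta-\alpha,\quad -\alpha,\quad -\beta,\quad \alpha-\beta$$
are six distinct points of $\Gamma$. Their cyclically consecutive differences also lie in $\Gamma$.

Their images lie on the circle of radius $r$ about $\psi(0)$, at consecutive distances $r$. Each step turns about $\psi(0)$ by the angle $\gamma$ of an equilateral spherical triangle of side $r$. Since $\cos\gamma=\cos r/(1+\cos r)$, we have $\pi/3<\gamma\le\pi/2$.

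The points are distinct, so all six steps turn the same way. Thus $6\gamma\in(2\pi,3\pi]$ must be a multiple of $2\pi$, which is impossible.

**Case 2: $r=0$.** For large $n$, the circle lies in $\psi_n(y+Q)$, so $X_{r_n}\ge L^{-2}$. Hence $\mathbb E(X_{r_n}^{-1}-1)_+\to0$.

Take a smooth probability density $\chi_1$ supported in the interior of $Q$. Take another, $\chi_2$, on the unit tangent vectors $(p,u)$ of the sphere, supported over the interior of $\psi(Q)$. For large $n$, its base points lie in $\psi_n(Q)$. Put
$$\zeta_n(p,u)=\frac{\phi_n(\exp_p(r_nu))-\phi_n(p)}{r_n},\qquad |\zeta_n|\le L.$$
Translations and the geodesic flow preserve volume. We may therefore move the difference quotients onto the densities, and obtain
$$\int\chi_2\,\zeta_n\to\int\chi_2\,D\phi(p)u,\qquad \int\chi_1(x)\frac{\psi_n(x+r_n\zeta)-\psi_n(x)}{r_n}\,dx\to\Big(\int\chi_1D\psi\Big)\zeta .$$
The second limit is uniform for $|\zeta|\le L$.

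For $\zeta=\zeta_n(p,u)$, the last difference quotient has length at most $X_{r_n}^{-1}$, since chords are no longer than arcs. The density $\chi_1\chi_2$ is bounded relative to the law of the experiment, uniformly in $n$. Consequently
$$\Big|\Big(\int\chi_1D\psi\Big)\Big(\int\chi_2\,D\phi(p)u\Big)\Big|\le1.$$

Concentrate the densities at Lebesgue points. This gives $\|D\psi(x)D\phi(p)\|\le1$ almost everywhere. Equivalently, $|D\psi(x)\zeta|\le|D\psi(y)\zeta|$ for all $\zeta$ and almost all $x,y\in Q$.

By symmetry, $|D\psi(x)\zeta|$ is one fixed Euclidean norm of $\zeta$ for almost every $x$. For this norm, both $\psi$ and $\phi$ are locally 1-Lipschitz. An open piece of the sphere is then isometric to an open piece of the plane, which is impossible. ∎

### A.2 Lemma 3, part 2

We use Dorronsoro's theorem [6] in its standard local form. Let $g:\mathbb R^2\to\mathbb R^3$ be $L$-Lipschitz. For a dyadic square $I\subset Q$ of side $\ell$, let $I^*$ be the concentric square of side $10L\ell$. Let $\ell\,\alpha(I)$ be the least root mean square distance on $I^*$ from $g$ to an affine map. Then
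$$\sum_I\alpha(I)^2|I|\le C(L),$$
where the sum runs over all generations of dyadic squares.

Apply this to a Lipschitz extension of $\psi$. For $\omega>0$, call $I$ *flat* if $\psi$ is uniformly within $\omega\ell$ of an affine map on $I^*$. Because $\psi$ is Lipschitz, $I$ is flat whenever $\alpha(I)$ is small enough in terms of $L$ and $\omega$.

Hence, in all but a bounded number of generations, the non-flat squares have total area at most $\omega$. The bound depends only on $L$ and $\omega$. Discard the exceptional generations, and also those with $\ell>\omega$.

Let $\ell/2<r\le\ell$ for a remaining generation. Below, $o(1)$ refers to $\omega\to0$, uniformly for fixed $L$. The event that $x$ or $y$ lies in a non-flat square contributes $o(1)$ to $\mathbb E X_r^2$.

For a flat square $I$, let $A_I:\mathbb R^2\to\mathbb R^3$ be the linear part of the affine map. Its singular values lie in $[1/(2L),2L]$. Let $J_I$ be their product. The curve $\psi(\partial I)$ follows the boundary of a parallelogram to within $\omega\ell$, so
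$$|\psi(I)|=(1+o(1))\,J_I\ell^2. \tag{9}$$

Suppose that $y\in I$ and $x\in I'$, with both squares flat. Then $q-\psi(y)=A_Iz+o(r)$ along the whole circle. So $A_Iz/r$ is within $o(1)$ of a uniform unit vector $u$ in the plane $A_I\mathbb R^2$. It follows that
$$X_r=|A_{I'}A_I^{-1}u|^{-1}+o(1).$$

For a linear isomorphism $S$ between Euclidean planes, $\mathbb E|Su|^{-2}=1/|\det S|$. This is seen by computing the area of $\{\zeta:|S\zeta|\le1\}$ in polar coordinates. Therefore
$$\mathbb E[X_r^2\mid x,y]=\frac{J_I}{J_{I'}}+o(1).$$

Finally, $\mathbb P(y\in I)=\ell^2/4$ and $\mathbb P(x\in I')=|\psi(I')|/|\psi(Q)|$. Summing over flat squares and using (9), we get
$$\mathbb E X_r^2\le\Big(\sum_I\frac{J_I\ell^2}{4}\Big)\Big(\sum_{I'}\frac{|\psi(I')|}{J_{I'}|\psi(Q)|}\Big)+o(1)\le\frac{|\psi(Q)|}{4}\cdot\frac{4}{|\psi(Q)|}+o(1).$$
This is at most $1+\eta$ when $\omega$ is small enough. ∎
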